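\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\err}{\mathcal{E}_T}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oy}{\overline{y}}
\newcommand{\oW}{\overline{W}}
\newcommand{\osigma}{\overline{\sigma}}
\newcommand{\seff}{\sigma_{\mathrm{eff}}}
\newcommand{\he}{\hat{e}}
\newcommand{\dsgd}{\textbf{\texttt{DSGD}}}
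\newcommand{\sgd}{\textbf{\texttt{SGD}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title{High-Probability Convergence of Decentralized SGD\\ without Doubly Stochastic Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Armacki and Sayed proved that Decentralized \sgd{} (\dsgd) converges in high probability (HP), with a linear speed-up in the number of users $n$, when the users communicate through a fixed doubly stochastic matrix. One lost packet violates this assumption. We prove HP guarantees for random row-stochastic matrices that are doubly stochastic only in the mean, and we determine the leading term of the non-convex rate on every such network. First, for non-convex costs, the rate after $T$ iterations is $\bigO(\seff/\sqrt{T})$ plus higher-order terms, where $\seff$ is an explicit effective noise level. The leading term depends on neither the confidence level nor the dimension. Second, we prove a matching lower bound for every network in the class and every fixed step-size. Third, we prove a last-iterate rate $\bigO(\seff^2\log(1/\delta)/T)$ when the global cost is strongly convex, or only satisfies the Polyak--\L{}ojasiewicz condition. The centralized value $\seff^2=\sigma^2/n$ is attained exactly when the weights are almost surely doubly stochastic. Links that fail in both directions at once therefore do not affect the leading term. Independent packet losses do: on a ring with loss probability $q$ and data heterogeneity $A$, we find $\seff^2=\Theta(\sigma^2/n+qnA^2)$.
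\end{abstract}

\section{Introduction}

In decentralized learning, users train a common model by combining local gradient steps with exchanges between neighbours. No server is needed and the data stay where they were collected. The links between users, however, are often wireless and unreliable. A message from one user to another can be lost while the message in the opposite direction arrives. The receiver can still normalize the weights of the messages it got, so the weight matrix remains row-stochastic. It is no longer column-stochastic.

Guarantees for decentralized methods are mostly stated for the mean-squared error (MSE), which averages over runs. A guarantee in high probability (HP) concerns one run. For an error measure $X^T$ and a confidence level $\delta\in(0,1)$, it takes the form
\[
\Prob\big(X^T>\epsilon(T,\delta)\big)\le\delta,
\]
where $\epsilon(T,\delta)$ grows at most polylogarithmically in $1/\delta$. On an unreliable network, such a bound has to cover unlucky link failures as well as unlucky samples. We prove bounds of this kind for Decentralized Stochastic Gradient Descent (\dsgd).

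\subsection{Literature Review}

We discuss three lines of work.

\textbf{Centralized HP Convergence.} Under light-tailed noise, HP bounds for \sgd{} are given in \cite{ghadimi,liorabona,liu2023} for non-convex costs, and in \cite{harvey,liuzhou} for the last iterate on strongly convex costs. Drori and Shamir \cite{drori} show that the non-convex rate $T^{-1/2}$ of \sgd{} is tight.

\textbf{Decentralized MSE and Asymptotic Convergence.} Koloskova et al.\ \cite{koloskova} prove MSE rates for \dsgd{} over random networks in which every realized matrix is doubly stochastic. Recent refinements of the MSE theory include \cite{takezawa,versini}. Without double stochasticity, gossip converges to a random weighted average, whose variance is studied in \cite{fagnani,tahbaz,frasca}. For stochastic approximation over such networks, Bianchi, Fort and Hachem \cite{bianchi} prove almost sure convergence. Morral, Bianchi and Fort \cite{morral} prove a central limit theorem near a stable equilibrium and show that the lack of double stochasticity adds a term to the limiting covariance. That term is the asymptotic precursor of our effective noise. Zhao and Sayed \cite{zhao} compute steady-state errors of asynchronous diffusion for strongly convex costs. Non-convex MSE bounds for particular protocols appear in \cite{ye} (packet losses) and \cite{devos} (randomly chosen peers).

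\textbf{Decentralized HP Convergence.} Lu et al.\ \cite{lu} analyze \dsgd{} on balanced time-varying networks. They assume bounded gradients and obtain no speed-up. The work closest to ours is that of Armacki and Sayed \cite{as}. For a fixed doubly stochastic matrix, they prove the leading terms $\log(2d/\delta)/\sqrt{nT}$ for non-convex costs and $\log(2d/\delta)/(nT)$ for strongly convex local costs, in dimension $d$. Armacki, Cai and Sayed treat gradient tracking in \cite{gt} and heavy-tailed noise in \cite{heavy}. To our knowledge, all HP results with linear speed-up require each communication round to preserve the network average. This leaves two questions. Does HP convergence survive without that requirement? If it does, what happens to the speed-up?

\subsection{Contributions}

We answer both questions for independent, identically distributed row-stochastic matrices whose mean is doubly stochastic. The networks of \cite{as} are the deterministic members of this class.

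For non-convex costs, under the conditions of \cite{as} on costs and noise, Theorem \ref{thm:nc} gives the leading term $\seff\sqrt{L\Delta/T}$. Here $L$ is the smoothness constant and $\Delta$ bounds the initial optimality gap. Theorem \ref{thm:lower} shows that this term is tight on each individual network, up to an absolute constant. Theorem \ref{thm:pl} covers strongly convex and Polyak--\L{}ojasiewicz (P\L) costs, and it does not require convex local costs. On the networks of \cite{as}, both of our leading terms are sharper than theirs. Finally, we evaluate $\seff$ for several protocols. Packet losses preserve the linear speed-up on expanders, remove it on two-dimensional tori and reverse it on rings.

Some features of \cite{as} are not retained. We use a shared initial model in the non-convex case too. Our step-sizes depend on $\delta$, and in the non-convex case also on $\Delta$. Our higher-order terms contain logarithmic factors, and our strongly convex step-size needs a larger offset.

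\textbf{Novelty.} In our setting the communication step moves the network average. The move is proportional to the step-size, as is the gradient noise, so it enters the leading term. Bounding it through the consensus gap does not identify its size. We use an exact identity (Lemma \ref{lm:identity}) to construct a quadratic correction that makes the variances of the moves telescope (Lemma \ref{lm:variance}). A second difficulty is that a random round need not contract the disagreement, so the pathwise consensus bound in \cite[Lemma 3.3]{as} is unavailable. We control the diameter of the set of models instead, and use it only in higher-order terms.

The correction is an instance of the perturbed Lyapunov function method \cite{kushner}, and a related Poisson equation argument is used in \cite{morral}. The absorption of martingale variance into the descent term follows \cite{liorabona,liu2023,as}.

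\textbf{Paper Organization.} Section \ref{sec:setup} describes the problem and the method, and Section \ref{sec:main} states the results. Section \ref{sec:outline} outlines the proofs, Section \ref{sec:examples} works out examples and Section \ref{sec:conc} concludes. Complete proofs are in the Appendix.

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $J=\frac1n\one\one^\top$ and $\Pi=I-J$. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm, and $\|\cdot\|_F$ the Frobenius norm. A bold letter $\by\in\R^{n\times d}$ has rows $y_i$ with average $\oy$. We set
\[
\langle\bx,\by\rangle=\tr(\bx^\top\by),\qquad |\by|^2=\frac1n\sum_{i}\|y_i\|^2,\qquad \diam(\by)=\max_{i,j}\|y_i-y_j\|.
\]
In theorems and proofs, $\bigO(\cdot)$ and $\lesssim$ hide absolute constants unless we say otherwise. The notation $\tO(\cdot)$ also hides powers of $\log(nT/\delta)$.

\section{Problem Setup and \texorpdfstring{\dsgd}{DSGD}}\label{sec:setup}

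A network of $n\ge2$ users seeks to minimize
\[
f(x)=\frac1n\sum_{i\in[n]}f_i(x),\qquad f_i(x)=\E_{\xi_i}[\ell(x;\xi_i)],\qquad x\in\R^d.
\]
All users start from the same deterministic model $x^1$. In iteration $t$, user $i$ draws a sample $\xi_i^t$, takes a local step and then combines the models it receives:
\begin{equation}\label{eq:dsgd}
y_i^t=x_i^t-\alpha_t\nabla\ell(x_i^t;\xi_i^t),\qquad x_i^{t+1}=\sum_{j\in[n]}w_{ij}^t\,y_j^t.
\end{equation}
This is the adapt-then-combine method studied in \cite{as}, with a weight matrix $W^t=[w_{ij}^t]$ that may now be random. If $i$ does not hear from $j\neq i$ in iteration $t$, then $w_{ij}^t=0$.

\section{Main Results}\label{sec:main}

Subsection \ref{sec:prelim} gives the assumptions and defines the effective noise. Subsections \ref{sec:nc} and \ref{sec:sc} treat non-convex and strongly convex costs.

\subsection{Preliminaries}\label{sec:prelim}

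Let $\F_t$ be generated by all randomness before iteration $t$, and let $\E_t=\E[\,\cdot\mid\F_t]$. The gradient noise is $z_i^t=\nabla\ell(x_i^t;\xi_i^t)-\nabla f_i(x_i^t)$.

\medskip\noindent\textbf{(A1)} The matrices $W^t$ are independent copies of a non-negative matrix $W$ with $W\one=\one$, and they are independent of the samples. The mean $\oW=\E W$ satisfies $\one^\top\oW=\one^\top$, and $\lambda:=\|\E[W^\top\Pi W]\|^{1/2}<1$.

\medskip We write $\rho=1-\lambda$. For deterministic $W$ we have $\lambda=\|W-J\|$, the connectivity parameter of \cite{as}. In general, $\lambda<1$ whenever $W$ has a positive diagonal and the graph of $\oW$ is strongly connected (Appendix \ref{app:examples}). Without the condition on $\oW$, the method targets a reweighted cost \cite{morral}.

\medskip\noindent\textbf{(A2)} $f^\star:=\inf f>-\infty$.

\medskip\noindent\textbf{(A3)} Each $\nabla f_i$ is $L$-Lipschitz.

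\medskip\noindent\textbf{(A4)} The samples are independent over users and iterations. Moreover, $\E_tz_i^t=0$ and $\E_t\exp(\|z_i^t\|^2/\sigma_i^2)\le\exp(1)$ for some $\sigma_i>0$.

\medskip\noindent\textbf{(A5)} $\max_i\|\nabla f_i(x)\|^2\le A^2+B^2\|\nabla f(x)\|^2$ for all $x$, where $A\ge0$ and $B\ge1$.

\medskip These four conditions are those of \cite{as}; one can always increase $B$ to $1$. We put $\sigma^2=\frac1n\sum_i\sigma_i^2$ and $\osigma=\max_i\sigma_i$. The last assumption is used only in Subsection \ref{sec:sc}.

\medskip\noindent\textbf{(A6)} $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$ for all $x$ and some $\mu\in(0,L]$. We write $\kappa=L/\mu$.

\medskip If $f$ is $\mu$-strongly convex and (A3) holds, then (A6) holds. In that case (A5) is automatic, with $A^2=2\max_i\|\nabla f_i(x^\star)\|^2$ and $B^2=2\kappa^2$, because the minimizer $x^\star$ satisfies $\|x-x^\star\|\le\|\nabla f(x)\|/\mu$.

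We now define the effective noise. By (A1), the probability vectors $\frac1n\one^\top W^k\cdots W^1$ form a bounded martingale in $k$. Call their limit $\pi^\top$. Thus $\pi_i$ is the share of user $i$'s current model in the eventual consensus, and $\E\pi=\one/n$. Define
\[
S=\operatorname{Cov}(\pi),\qquad R=\sum_{k\ge0}(\oW^k-J),\qquad \Gamma=SR+R^\top S-S,
\]
and the two scalars
\[
\eta=n\|S\|,\qquad \nu=\max\big\{\tr(\Gamma X):\ X\succeq0,\ X_{ii}\le1\text{ for all }i\big\}.
\]
The \emph{effective noise} is
\begin{equation}\label{eq:seff}
\seff^2=\sum_{i\in[n]}\sigma_i^2\,\E[\pi_i^2]+\nu A^2.
\end{equation}
The first term is the gradient noise averaged with random weights. The second arises because random weights turn differences between local gradients into noise. The role of $\Gamma$ is explained by the following identity, in which $\theta(\by)=\frac1n\sum_i(W\by)_i-\oy$ is the shift of the average caused by one communication round.

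\begin{lemma}\label{lm:identity}
Let \textup{(A1)} hold. Then $\|R\|\le1/\rho$, $\eta\le1$, $\Gamma\succeq0$ and $\nu\le2\eta/\rho$. Fix $\alpha\ge0$ and $\bb\in\R^{n\times d}$, and let $\phi(\by)=\langle\by,S\by\rangle-2\alpha\langle R\by,S\bb\rangle$. For every $\by\in\R^{n\times d}$,
\begin{equation}\label{eq:identity}
\E\big[\|\theta(\by)\|^2+\phi(W\by)\big]=\phi(\by+\alpha\bb)+\alpha^2\langle\bb,\Gamma\bb\rangle.
\end{equation}
\end{lemma}

For the iterates, write $F_t=f(\ox^t)-f^\star$, $g_t=\nabla f(\ox^t)$ and $h_t=A^2+B^2\|g_t\|^2$. Let $e_t=|\Pi\bx^t|^2$ be the consensus gap, and let $v_t=\E_t\|\ox^{t+1}-\ox^t\|^2$. The next lemma records the usual descent and consensus inequalities.

\begin{lemma}\label{lm:descent}
Let \textup{(A1)--(A5)} hold and $\alpha_tL\le\rho/2$. Then
\begin{align}
\E_tF_{t+1}&\le F_t-\frac{\alpha_t}2\|g_t\|^2+\frac{\alpha_tL^2}2e_t+\frac L2v_t,\label{eq:descent}\\
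\E_te_{t+1}&\le\Big(1-\frac\rho2\Big)e_t+\alpha_t^2\Big(\frac{2h_t}\rho+\sigma^2\Big).\label{eq:consensus}
\end{align}
\end{lemma}

It remains to control $v_t$. Let $\bb^t$ have rows $\nabla f_i(\ox^t)$, and define
\[
Q_t=\langle\bx^t,S\bx^t\rangle-2\alpha_t\langle R\bx^t,S\bb^t\rangle,\qquad \he_t=e_t+\E_te_{t+1}+\frac{\alpha_t^2h_t}{\rho^2}.
\]

\begin{lemma}\label{lm:variance}
Let \textup{(A1)--(A5)} hold. If $\alpha_tL\le\rho/2$, $\eta^2\alpha_tL\le\rho^2/2$ and $0\le\alpha_t-\alpha_{t+1}\le L\alpha_t^2$, then
\[
\frac{v_t}2+\E_tQ_{t+1}\le Q_t+\alpha_t^2\seff^2+\frac{4\alpha_t^2B^2}\rho\|g_t\|^2+5\alpha_tL\he_t.
\]
\end{lemma}

Up to a telescoping term and smaller errors, the network average therefore moves no more than centralized \sgd{} with noise variance $\seff^2$. In the theorems below, $\Delta>0$ is any upper bound on $f(x^1)-f^\star$, and
\[
\Lambda=\log\frac4\delta,\qquad \Lambda_T=\log\frac{8nT}\delta,\qquad K=\Big\lceil\frac{\Lambda_T}\rho\Big\rceil,\qquad G=A+\osigma\sqrt{\Lambda_T}.
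\]

\subsection{Non-Convex Costs}\label{sec:nc}

We use the stationarity measure of \cite{as}, namely $\err=\frac1{nT}\sum_{t\in[T]}\sum_{i\in[n]}\|\nabla f(x_i^t)\|^2$. With $G_\Delta=G+B\sqrt{L\Delta}$, set
\[
N=\frac{A^2}{\rho^2}+\frac{\sigma^2}\rho,\qquad H=\frac{L\Delta B^2}{\rho^2}+\Lambda\Big(\frac{\sigma^2}n+KG_\Delta\sqrt{L\Delta}+\eta K^2G_\Delta^2\Big).
\]

\begin{theorem}\label{thm:nc}
There is an absolute constant $c>0$ with the following property. Let \textup{(A1)--(A5)} hold, $T\ge1$ and $\delta\in(0,1)$, and let
\[
0<\alpha_t\equiv\alpha\le c\min\Bigg\{\sqrt{\frac{\Delta}{L\seff^2T}},\ \Big(\frac{\Delta}{L^2NT}\Big)^{1/3},\ \frac\Delta H\Bigg\}.
\]
Then $\err\le48\Delta/(\alpha T)$ with probability at least $1-\delta$. For the largest such $\alpha$, this reads
\[
\err=\bigO\Bigg(\seff\sqrt{\frac{L\Delta}T}+\Big(\frac{L^2\Delta^2N}{T^2}\Big)^{1/3}+\frac HT\Bigg).
\]
\end{theorem}

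The leading term cannot be improved on any network.

\begin{theorem}\label{thm:lower}
Fix a network satisfying \textup{(A1)} and constants $L,\Delta,\sigma_1,\dots,\sigma_n>0$, $A\ge0$ and $B\ge\sqrt2$. There is a sequence $\delta_T\to0$ such that the following holds. For every $T$ and every fixed step-size $\alpha>0$, some convex quadratic problem in dimension at most $n$ satisfies \textup{(A2)--(A5)}, $f(x^1)-f^\star\le\Delta$ and
\[
\Prob\Bigg(\err\ge\frac{\seff}{12}\sqrt{\frac{L\Delta}T}\Bigg)\ge1-\delta_T.
\]
\end{theorem}

\emph{Centralized SGD and linear speed-up.} We always have $\seff^2\ge\sigma^2/n$, which is the noise level of centralized \sgd{} with one sample per user. By the two theorems, fixed-step \dsgd{} matches the centralized leading term on a family of networks if and only if $\seff^2=\bigO(\sigma^2/n)$ on that family.

\emph{Network effect and transient time.} If the weights are not doubly stochastic, the network affects the leading term, and its effect does not fade with time. The other terms are negligible after
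\[
\bigO\Big(\frac{n^3}{\rho^4}\Big)+\tO\Big(\frac n{\rho^2}+\frac{n\eta^2}{\rho^4}\Big)
\]
iterations, with problem constants suppressed (Appendix \ref{app:transient}). The first summand is the transient time obtained in \cite{as} for a fixed matrix.

\emph{Comparison with \cite{as}.} For doubly stochastic weights, random or not, $\eta=0$ and $\seff^2=\sigma^2/n$. The leading term is then $\sigma\sqrt{L\Delta/(nT)}$. The leading term of \cite[Theorem 3.4]{as}, proved for a fixed matrix, is $\sigma\sqrt L\,(\Delta+\log(2d/\delta))/\sqrt{nT}$. In our bound the dimension is absent, and $\delta$ enters only through $H/T$.

\emph{On the step-size.} The step-size in \cite{as} is of order $T^{-1/2}$ and serves all $\delta$ at once. This is impossible under (A1). Take $n=2$, $f_1(x)=Lx^2/2$, $f_2(x)=-Lx^2/4$, $x^1=1$ and no noise, and let $W$ be $I$ or $J$ with equal probability. All of (A1)--(A5) hold, with $A=0$ and $B=4$. With probability $2^{1-T}$ the users do not communicate before time $T$, and then $x_2^T=(1+\alpha L/2)^{T-1}$. For $\alpha\propto T^{-1/2}$, no bound polynomial in $T$ and $\log(1/\delta)$ can therefore hold at $\delta=2^{-T}$.

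\subsection{Strongly Convex Costs}\label{sec:sc}

We state the last-iterate result under the weaker condition (A6). As noted above, it applies to every strongly convex $f$ with smooth local costs, without a separate heterogeneity assumption.

\begin{theorem}\label{thm:pl}
There is an absolute constant $C>0$ with the following property. Let \textup{(A1)--(A6)} hold, $T\ge1$ and $\delta\in(0,1)$. Let $\alpha_t=\frac8{\mu(t+t_0)}$, where $t_0\ge C\Lambda\kappa^2B^2K(1+\eta^2K)$. Then, with probability at least $1-\delta$,
\[
\frac1n\sum_{i\in[n]}\big(f(x_i^T)-f^\star\big)=\bigO\Bigg(\frac{\kappa\seff^2\log(4/\delta)}{\mu(T+t_0)}+\frac{\kappa\Lambda\Lambda_T(\kappa+\eta\sqrt T)K^2G^2}{\mu(T+t_0)^2}+\frac{t_0^2\Delta}{(T+t_0)^2}\Bigg).
\]
\end{theorem}

\emph{Network effect and transient time.} The leading term again depends on the network only through $\seff$. The transient time is $\tO(n/\rho^2+n^2\eta^2/\rho^4)$, hence $\tO(n/\rho^2)$ for doubly stochastic weights. The bound of \cite{as} gives $\bigO(n/\rho^2)$ when each $\|\nabla f_i(x^\star)\|$ is of order one. The shorter time reported there treats $\sum_i\|\nabla f_i(x^\star)\|^2$ as independent of $n$.

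\emph{Comparison with \cite{as}.} Theorem 3.7 of \cite{as} requires each $f_i$ to be strongly convex and twice differentiable. Its leading term is at least of order $\sigma^2(\kappa^2\log(2/\delta)+\kappa\log(2d))/(\mu nT)$. On the same networks, ours is $\sigma^2\kappa\log(4/\delta)/(\mu nT)$. On the other hand, our offset $t_0$ grows faster with $\kappa$ and depends logarithmically on $nT/\delta$. We do not claim that the dependence on $\kappa$ is optimal.

\section{Proof Outlines and Discussion}\label{sec:outline}

\emph{Proof sketch of Theorem \ref{thm:nc}.} By Lemmas \ref{lm:descent} and \ref{lm:variance}, the potential $F_t+3LQ_t$ behaves like the cost along centralized \sgd{} with variance $\seff^2$. With high probability, every $K$ consecutive rounds halve the diameter. As long as $F_t\le4\Delta$, the models therefore stay within a distance of order $K\alpha G_\Delta$ of each other. This bounds the increments of the potential, and the descent term absorbs their variance. The resulting inequality shows that $F_t$ never reaches $4\Delta$, and it also bounds $\err$.

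\emph{Proof sketch of Theorem \ref{thm:lower}.} A small step-size makes too little progress on a flat quadratic. For a large step-size we choose local gradients that attain $\nu$. Since \eqref{eq:identity} is an equality, it then bounds the fluctuations of the average from below.

\emph{Proof sketch of Theorem \ref{thm:pl}.} We replace the barrier $4\Delta$ by $u/(t+t_0)^2$, where $u$ grows linearly with $T$. The initial gap then contributes only a term of order $T^{-2}$. We also multiply the correction $Q_t$ by a factor of order $\Lambda$, which pays for the martingale variance.

\emph{On the dimension dependence.} We apply concentration only to scalar martingales. The gain from averaging over users is computed at the level of second moments. For this reason $d$ does not appear.

\section{Examples}\label{sec:examples}

The effective noise can be evaluated analytically for common protocols. Consider first the \emph{packet loss model} \cite{fagnani,ye}. Let $P$ be symmetric and doubly stochastic, with $p_{ii}\ge1/2$, spectral gap $\gamma>0$ and smallest positive entry $p_{\min}$. Each directed message is lost independently with probability $q\le1/2$. If the message from $j$ to $i$ is lost, user $i$ moves the weight $p_{ij}$ to its own model. We call $P$ \emph{transitive} if the permutations of users that preserve $P$ act transitively.

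\begin{proposition}\label{prop:examples}
Under \textup{(A1)}, the following hold.
\begin{enumerate}
\item $\sigma^2/n\le\seff^2\le\sigma^2/n+\eta(\sigma^2+2A^2/\rho)$. The first inequality is an equality if and only if $W$ is almost surely doubly stochastic.
\item If the rows of $W$ are independent and $w_{ii}\ge w_0>0$ for all $i$, then $\eta\le1/(nw_0)$.
\item The packet loss model satisfies \textup{(A1)}, $\eta\le q/n$ and $\nu\le4q/(n\gamma)$. If $P$ is transitive, then also $\nu\ge2qp_{\min}/(n\gamma)$.
\end{enumerate}
\end{proposition}

The bounds on $\eta$ use the argument of Frasca and Hendrickx \cite{frasca}. Part 1 covers pairwise gossip, symmetric link failures and averaging at random times. Part 2 covers protocols in which each user independently pulls models from random neighbours. For lazy random walk weights, part 3 gives the following orders.

\begin{center}
\begin{tabular}{lccc}
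\toprule
Graph & $\gamma$ & $\seff^2$, symmetric failures & $\seff^2$, packet losses\\
\midrule
Transitive bounded-degree expander & $1$ & $\sigma^2/n$ & $(\sigma^2+qA^2)/n$\\
Two-dimensional square torus & $n^{-1}$ & $\sigma^2/n$ & $\sigma^2/n+qA^2$\\
Ring & $n^{-2}$ & $\sigma^2/n$ & $\sigma^2/n+qnA^2$\\
\bottomrule
\end{tabular}
\end{center}

By Theorem \ref{thm:lower}, the last column describes the actual worst-case behaviour of \dsgd. On a ring, adding users beyond order $\sigma/(A\sqrt q)$ makes the leading term worse.

\section{Conclusion}\label{sec:conc}

We proved that \dsgd{} converges in HP when its weights are random and doubly stochastic only in the mean. For non-convex costs and fixed step-sizes, the effective noise \eqref{eq:seff} determines the leading term on every network, and hence decides whether linear speed-up holds. The same quantity controls our last-iterate bound under the P\L{} condition. Failures that are correlated in time, and the sharp form of the higher-order terms, remain open.

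\appendix

\section{Introduction}

Appendix \ref{app:ineq} lists standard inequalities. Appendix \ref{app:tech} proves Lemma \ref{lm:identity} and two auxiliary lemmas. Appendix \ref{app:setup} proves Lemmas \ref{lm:descent} and \ref{lm:variance}, and a concentration lemma used in both upper bounds. The theorems are proved in Appendices \ref{app:nc} and \ref{app:sc}, and Proposition \ref{prop:examples} in Appendix \ref{app:examples}. Appendix \ref{app:transient} derives the transient times.

\section{Useful Inequalities}\label{app:ineq}

Assumptions (A2) and (A3) imply the standard bounds
\begin{equation}\label{eq:smooth}
|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac L2\|y-x\|^2,\qquad \|\nabla f(x)\|^2\le2L(f(x)-f^\star).
\end{equation}
We use the following form of Freedman's inequality \cite{freedman}.

\begin{proposition}\label{prop:freedman}
Let $\beta>0$, and let $D_t$ be $\F_{t+1}$-measurable with $\E_tD_t=0$ and $\beta|D_t|\le1$. With probability at least $1-\delta/4$, for all $t$,
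\[
\sum_{s<t}D_s\le\frac\Lambda\beta+\beta\sum_{s<t}\E_sD_s^2.
\]
\end{proposition}

\begin{proof}
We have $\exp(x)\le1+x+x^2$ for $|x|\le1$. Hence $\exp\big(\sum_{s<t}(\beta D_s-\beta^2\E_sD_s^2)\big)$ is a non-negative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $\exp(\Lambda)$ with probability at most $\exp(-\Lambda)=\delta/4$.
\end{proof}

\section{Technical Results}\label{app:tech}

Since $W\one=\one$, we have $\Pi W=\Pi W\Pi$. Assumption (A1) therefore gives
\begin{equation}\label{eq:contract}
\E|\Pi W\by|^2\le\lambda^2|\Pi\by|^2,\qquad \E\,\theta(\by)=0.
\end{equation}
Also $S\one=R\one=0$, so $\phi(\by)$ depends only on $\Pi\by$, and
\begin{equation}\label{eq:S}
|\langle\bx,S\by\rangle|\le\eta\,|\Pi\bx|\,|\Pi\by|.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lm:identity}]
We have $\oW-J=\E[\Pi W]$, so $\|\oW-J\|\le\lambda$ by Jensen's inequality. Since $\oW^k-J=(\oW-J)^k$ for $k\ge1$, it follows that $\|R-\Pi\|\le\lambda/\rho$ and $\|R\|\le1/\rho$. For a unit vector $y$ we have $\E(\pi^\top y)^2\le\E\sum_i\pi_iy_i^2=1/n$, so $\eta\le1$. Writing $\Gamma=S+S(R-\Pi)+(R-\Pi)^\top S$, we get
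\begin{equation}\label{eq:nu}
\nu\le n\|\Gamma\|\le\eta\big(1+2\|R-\Pi\|\big)\le2\eta/\rho.
\end{equation}

By its definition, $\pi^\top=\pi'^\top W^1$, where $\pi'$ has the law of $\pi$ and is independent of $W^1$. Computing $\E\|\pi^\top\by-\oy\|^2$ directly, and then conditionally on $W^1$, yields
\begin{equation}\label{eq:base}
\langle\by,S\by\rangle=\E\|\theta(\by)\|^2+\E\langle W\by,SW\by\rangle.
\end{equation}
Moreover, $R\oW=\oW R=R-\Pi$ and $\Pi S=S$. The left side of \eqref{eq:identity} thus equals
\[
\langle\by,S\by\rangle-2\alpha\langle R\by,S\bb\rangle+2\alpha\langle\by,S\bb\rangle.
\]
Expanding $\phi(\by+\alpha\bb)$ gives the same three terms, plus
$\alpha^2\langle\bb,S\bb\rangle-2\alpha^2\langle R\bb,S\bb\rangle=-\alpha^2\langle\bb,\Gamma\bb\rangle$.
This proves \eqref{eq:identity}.

Finally, let $b\in\R^n$ and $y=Rb$, so that $\oW y=y-\Pi b$. By \eqref{eq:base} and Jensen's inequality,
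\begin{equation}\label{eq:gamma-lower}
b^\top\Gamma b=y^\top Sy-(\oW y)^\top S\,\oW y\ge\E\,\theta(Rb)^2\ge0.
\end{equation}
Hence $\Gamma\succeq0$.
\end{proof}

The diameter is a seminorm, and a row-stochastic matrix cannot increase it. The next lemma shows that it contracts over windows of length $K$.

\begin{lemma}\label{lm:window}
Under \textup{(A1)}, with probability at least $1-\delta/8$, for all $1\le s\le t\le T$ and all $\by$,
\[
\diam(W^t\cdots W^s\by)\le2^{1-(t+1-s)/K}\diam(\by).
\]
\end{lemma}

\begin{proof}
Let $\Psi=W^{s+K-1}\cdots W^s$. Applying \eqref{eq:contract} repeatedly gives $\E\|\Pi\Psi\|_F^2\le n\lambda^{2K}$. Also
\[
\diam(\Psi\by)\le\sqrt2\,\|\Pi\Psi\Pi\by\|_F\le\sqrt{2n}\,\|\Pi\Psi\|_F\diam(\by).
\]
By Markov's inequality, $\Psi$ halves all diameters except with probability at most $8n^2\lambda^{2K}\le8n^2\exp(-2\Lambda_T)\le\delta/(8T)$. Take a union bound over $s\in[T]$. The product $W^t\cdots W^s$ contains $\lfloor(t+1-s)/K\rfloor$ disjoint windows, which gives the claim.
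\end{proof}

We next replace the noise by bounded noise, without introducing a bias.

\begin{lemma}\label{lm:truncate}
Let \textup{(A4)} hold. After adding independent randomness to each iteration, there are $\F_{t+1}$-measurable vectors $\tilde z_i^t$ such that $\tilde z_1^t,\dots,\tilde z_n^t,W^t$ are independent given $\F_t$, and
\[
\E_t\tilde z_i^t=0,\qquad \E_t\|\tilde z_i^t\|^2\le\sigma_i^2,\qquad \|\tilde z_i^t\|\le2\osigma\sqrt{\Lambda_T}.
\]
With probability at least $1-\delta/4$, we have $\tilde z_i^t=z_i^t$ for all $i\in[n]$ and $t\in[T]$.
\end{lemma}

\begin{proof}
Let $p=\exp(-\Lambda_T)$. For each $(i,t)$, toss an independent coin that shows heads with probability $p$. Work conditionally on $\F_t$. Let $\mathcal B$ be the event that the coin shows heads or $\|z_i^t\|^2>\sigma_i^2(1+\Lambda_T)$. By (A4) and Markov's inequality, $p\le\Prob(\mathcal B)\le2p$.

Set $\tilde z_i^t=z_i^t$ outside $\mathcal B$, and $\tilde z_i^t=\E[z_i^t\mid\mathcal B]$ on $\mathcal B$. This preserves the mean and the independence. By Jensen's inequality, $\E_t\|\tilde z_i^t\|^2\le\E_t\|z_i^t\|^2\le\sigma_i^2$, and
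\[
\exp\big(\|\E[z_i^t\mid\mathcal B]\|^2/\sigma_i^2\big)\le\E\big[\exp(\|z_i^t\|^2/\sigma_i^2)\mid\mathcal B\big]\le\exp(1)/p.
\]
Hence $\|\tilde z_i^t\|^2\le\sigma_i^2(1+\Lambda_T)$ in both cases. The union of the $nT$ events $\mathcal B$ has probability at most $2pnT=\delta/4$.
\end{proof}

\section{Analysis Setup}\label{app:setup}

Let $\ba^t$ have rows $\nabla f_i(x_i^t)-\nabla f_i(\ox^t)$, and let $m^t=\ox^{t+1}-\ox^t$. Then \eqref{eq:dsgd} reads
\begin{equation}\label{eq:matrix}
\by^t=\bx^t-\alpha_t(\bb^t+\ba^t+\bz^t),\qquad \bx^{t+1}=W^t\by^t.
\end{equation}
With $\theta$ evaluated at $W=W^t$, we have
\begin{equation}\label{eq:move}
m^t=-\alpha_t(g_t+\overline a^t+\overline z^t)+\theta(\by^t).
\end{equation}
By (A3) and (A5), $\|\overline a^t\|\le|\ba^t|\le L\sqrt{e_t}$ and $\max_i\|b_i^t\|^2\le h_t$. The next two proofs use only that the noise vectors are conditionally independent and centered, with second moments at most $\sigma_i^2$. In both we write $\alpha=\alpha_t$.

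\begin{proof}[Proof of Lemma \ref{lm:descent}]
By \eqref{eq:contract} and \eqref{eq:move}, $\E_tm^t=-\alpha(g_t+\overline a^t)$. Then \eqref{eq:descent} follows from \eqref{eq:smooth} and $-\langle g_t,\overline a^t\rangle\le\frac12\|g_t\|^2+\frac12L^2e_t$. Next, \eqref{eq:contract} and $\lambda(1+\alpha L)\le1-\rho/2$ give
\[
\E_te_{t+1}\le\lambda^2\E_t|\Pi\by^t|^2\le\Big((1-\rho/2)\sqrt{e_t}+\alpha\sqrt{h_t}\Big)^2+\alpha^2\sigma^2.
\]
Convexity of the square, with weights $1-\rho/2$ and $\rho/2$, gives \eqref{eq:consensus}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:variance}]
Let $\phi$ be the function of Lemma \ref{lm:identity} with $\bb=\bb^t$, so that $Q_t=\phi(\bx^t)$. Averaging first over $W^t$ and using \eqref{eq:identity} and \eqref{eq:move}, we obtain
\[
v_t+\E_t\phi(\bx^{t+1})=\alpha^2\E_t\|g_t+\overline a^t+\overline z^t\|^2+\E_t\phi(\bx^t-\alpha\ba^t-\alpha\bz^t)+\alpha^2\langle\bb^t,\Gamma\bb^t\rangle.
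\]
The noise contributes $\alpha^2\sum_i(n^{-2}+S_{ii})\E_t\|z_i^t\|^2$ to the right side, and $n^{-2}+S_{ii}=\E\pi_i^2$. The definition of $\nu$ gives $\langle\bb^t,\Gamma\bb^t\rangle\le\nu h_t$. Further, $\|g_t+\overline a^t\|^2\le2\|g_t\|^2+2L^2e_t$. Since $2+\nu B^2\le4B^2/\rho$ and $2\alpha L\le1$, we get
\begin{equation}\label{eq:v1}
v_t+\E_t\phi(\bx^{t+1})\le\phi(\bx^t-\alpha\ba^t)+\alpha^2\seff^2+\frac{4\alpha^2B^2}\rho\|g_t\|^2+\alpha Le_t.
\end{equation}
By \eqref{eq:S}, $\eta\le1$ and $\|R\|\le1/\rho$,
\begin{equation}\label{eq:v2}
\phi(\bx^t-\alpha\ba^t)-Q_t\le3\alpha Le_t+\frac{2\alpha^2L\sqrt{e_th_t}}\rho\le\alpha L\Big(4e_t+\frac{\alpha^2h_t}{\rho^2}\Big).
\end{equation}
Finally, $|\alpha_{t+1}\bb^{t+1}-\alpha\bb^t|\le\alpha L(\|m^t\|+\alpha\sqrt{h_t})$. Young's inequality and $2\eta^2\alpha L\le\rho^2$ then give
\begin{equation}\label{eq:v3}
\begin{aligned}
Q_{t+1}-\phi(\bx^{t+1})&\le\frac{2\eta\alpha L}\rho\sqrt{e_{t+1}}\big(\|m^t\|+\alpha\sqrt{h_t}\big)\\
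&\le\frac{\|m^t\|^2}2+\alpha L\Big(2e_{t+1}+\frac{\alpha^2h_t}{\rho^2}\Big).
\end{aligned}
\end{equation}
Take $\E_t$ in \eqref{eq:v3}, and add \eqref{eq:v1} and \eqref{eq:v2}.
\end{proof}

By the \emph{truncated run} we mean the recursion \eqref{eq:matrix} driven by the noise $\tilde z_i^t$ of Lemma \ref{lm:truncate}. Lemmas \ref{lm:descent} and \ref{lm:variance} apply to it. It agrees with \dsgd{} up to time $T+1$ with probability at least $1-\delta/4$.

We compare $F_t$ with a deterministic barrier $U_t>0$, in one of two regimes:
\begin{itemize}
\item[(a)] $\alpha_t$ and $U_t$ are constant;
\item[(b)] (A6) holds, $\alpha_t=\frac8{\mu(t+t_0)}$ and $U_t=\frac u{(t+t_0)^2}$.
\end{itemize}
In regime (b), $U_{t+1}/U_t\ge1-\mu\alpha_t/4$. In both regimes, $\alpha_{t+1}/\alpha_t$ and $U_{t+1}/U_t$ lie in $[1-L\alpha_t,1]$. Define
\[
G_t=2G+3B\sqrt{LU_t},\qquad r_t=12K\alpha_tG_t.
\]
Call a time $t\le T$ \emph{regular} if $F_t\le U_t$ and $\diam(\bx^t)\le r_t$. This event belongs to $\F_t$. Let $\tau$ be the first $t$ with $F_t>U_t$, with $\tau=\infty$ if there is none.

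\begin{lemma}\label{lm:main}
There are absolute constants $c_0\in(0,1)$ and $C_0\ge1$ with the following property. Let \textup{(A1)--(A5)} hold, and consider the truncated run in regime \textup{(a)} or \textup{(b)}. Let $M\ge L$, and suppose that for all $t\le T$,
\begin{equation}\label{eq:conditions}
\alpha_t\le\frac\rho{100MB^2},\qquad \eta^2\alpha_tL\le\frac{\rho^2}2,\qquad \Lambda(\Lambda L+M)r_t^2\le c_0U_t.
\end{equation}
\begin{enumerate}
\item At a regular time $t$, we have $e_{t+1}\le4r_t^2$, $\he_t\le6r_t^2$ and $v_t\le4\eta r_t^2+\alpha_t^2(\sigma^2/n+9LU_t)$.
\item With probability at least $1-3\delta/8$, all times $t<\min\{\tau,T+1\}$ are regular, and all $t\le\min\{\tau,T+1\}$ satisfy
\begin{equation}\label{eq:main}
\frac{F_t}{U_t}\le\frac{F_1}{U_1}+\frac13+\sum_{s<t}\frac{3M\alpha_s^2\seff^2+17\alpha_sML\he_s+V_s-\frac{\alpha_s}4\|g_s\|^2-Mv_s}{U_{s+1}},
\end{equation}
where $V_s=\frac{C_0\Lambda}{U_s}\big[(\|g_s\|^2+L^2r_s^2)v_s+\eta^2M^2r_s^2\he_s\big]$.
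\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: bounds at a regular time.} By \eqref{eq:smooth} and \eqref{eq:conditions}, $\|g_t\|\le\sqrt{2LU_t}$ and $Lr_t\le\sqrt{LU_t}$. Each row of $\bb^t+\ba^t+\tilde\bz^t$ therefore has norm at most
\[
A+B\sqrt{2LU_t}+Lr_t+2\osigma\sqrt{\Lambda_T}\le G_t.
\]
Since $\alpha_tG_t/\rho\le r_t/12$, every $y_i^t$ lies within $2r_t$ of $\ox^t$. The same holds for the convex combinations $x_i^{t+1}$. Thus $\|m^t\|\le2r_t$, $e_{t+1}\le4r_t^2$ and $\he_t\le6r_t^2$. By \eqref{eq:base} and \eqref{eq:S}, $\E_t\|\theta(\by^t)\|^2\le4\eta r_t^2$. Together with \eqref{eq:move} and $\|g_t+\overline a^t\|\le3\sqrt{LU_t}$, this proves part 1.

We also have $|\bb^{t+1}|\le\sqrt{h_t}+2Lr_t\le2G_t$. Hence, by \eqref{eq:smooth} and \eqref{eq:S},
\begin{equation}\label{eq:increments}
|F_{t+1}-F_t|\le(\|g_t\|+Lr_t)\|m^t\|,\qquad |Q_{t+1}|\le3\eta r_t\sqrt{e_{t+1}}\le6r_t^2.
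\end{equation}

\emph{Step 2: the diameter.} The inequality $Lr_t\le\sqrt{LU_t}$ implies $L\alpha_t\le1/(36K)$. Therefore
\[
\frac{\alpha_{t+1}G_{t+1}}{\alpha_tG_t}\ge(1-L\alpha_t)^2\ge2^{-1/(2K)}.
\]
Suppose that the event of Lemma \ref{lm:window} occurs and that the times $1,\dots,t$ are regular. Unroll \eqref{eq:matrix} and use $\diam(\bx^1)=0$ to get
\[
\diam(\bx^{t+1})\le\sum_{s\le t}2^{1-(t+1-s)/K}\,2\alpha_sG_s\le4\alpha_{t+1}G_{t+1}\sum_{j\ge1}2^{-j/(2K)}\le\frac{8K\alpha_{t+1}G_{t+1}}{\log2}\le r_{t+1}.
\]
By induction, on this event all times $t<\min\{\tau,T+1\}$ are regular.

\emph{Step 3: the drift.} Let $\Phi_t=F_t+3MQ_t$, so that $\Phi_1=F_1$. Add \eqref{eq:descent} to $3M$ times the inequality of Lemma \ref{lm:variance}. Using \eqref{eq:conditions}, we obtain
\[
\E_t\Phi_{t+1}\le\Phi_t-\frac{3\alpha_t}8\|g_t\|^2-Mv_t+3M\alpha_t^2\seff^2+\frac{31}2\alpha_tML\he_t.
\]
By \eqref{eq:S}, $|Q_t|\le e_t+2\alpha_t\sqrt{e_th_t}/\rho\le2\he_t$. In regime (b), (A6) and $\mu\le L$ then give
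\[
\Big(1-\frac{U_{t+1}}{U_t}\Big)\Phi_t\le\frac{\mu\alpha_t}4(F_t+6M\he_t)\le\frac{\alpha_t}8\|g_t\|^2+\frac32\alpha_tML\he_t.
\]
In regime (a) the left side is zero. With $D_t=\Phi_{t+1}-\E_t\Phi_{t+1}$, in both regimes,
\begin{equation}\label{eq:drift}
\frac{\Phi_{t+1}}{U_{t+1}}\le\frac{\Phi_t}{U_t}+\frac{3M\alpha_t^2\seff^2+17\alpha_tML\he_t-\frac{\alpha_t}4\|g_t\|^2-Mv_t+D_t}{U_{t+1}}.
\end{equation}

\emph{Step 4: the fluctuations.} At a regular time, \eqref{eq:increments} and \eqref{eq:conditions} give
\begin{align*}
|D_t|&\lesssim r_t\sqrt{LU_t}+Mr_t^2\lesssim\sqrt{c_0}\,U_t/\Lambda,\\
\E_tD_t^2&\lesssim(\|g_t\|^2+L^2r_t^2)v_t+\eta^2M^2r_t^2\he_t.
\end{align*}
Note that $U_{t+1}\ge U_t/2$. If $c_0$ is small, Proposition \ref{prop:freedman} applies with $\beta=4\Lambda$ to the sequence that equals $D_t/U_{t+1}$ at regular times and zero otherwise. With probability at least $1-\delta/4$, its partial sums are at most $\frac14+\sum_{s<t}V_s/U_{s+1}$, for a suitable absolute $C_0$.

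Intersect this event with that of Step 2 and sum \eqref{eq:drift}. For $2\le t\le\min\{\tau,T+1\}$, the time $t-1$ is regular. So \eqref{eq:increments} gives $|\Phi_t-F_t|\le18Mr_{t-1}^2\le U_t/12$ when $c_0$ is small. This proves \eqref{eq:main}.
\end{proof}

\section{Proofs for Non-Convex Costs}\label{app:nc}

\begin{proof}[Proof of Theorem \ref{thm:nc}]
Consider the truncated run in regime (a), with $U_t=4\Delta$ and $M=L$. Then $r_t\equiv r\lesssim K\alpha G_\Delta$. The condition $\alpha\le c\Delta/H$ makes each of the quantities
\begin{equation}\label{eq:small}
\frac{\alpha LB^2}{\rho^2},\qquad \frac{\Lambda\alpha\sigma^2}{n\Delta},\qquad \Lambda r\sqrt{\frac L\Delta},\qquad \Lambda\alpha L,\qquad \frac{\Lambda\eta r^2}{\alpha\Delta}
\end{equation}
at most $\bigO(c)$. In particular, \eqref{eq:conditions} holds when $c$ is small.

At a regular time $s$, part 1 of Lemma \ref{lm:main} and \eqref{eq:small} give $\Lambda v_s/\Delta\lesssim c\alpha$. We also have $\Lambda Lr^2/\Delta\lesssim c^2$ and $\Lambda\eta^2r^2/\Delta\lesssim c\alpha$. Hence, for small $c$,
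\[
V_s\le\frac\alpha{16}\|g_s\|^2+Lv_s+\alpha L^2\he_s.
\]
Insert this in \eqref{eq:main}, multiply by $4\Delta$ and add $\alpha L^2\sum_{s<t}e_s$ to both sides. Since $e_s\le\he_s$ and $TL\alpha^2\seff^2\le c^2\Delta$, we get for $t\le\min\{\tau,T+1\}$
\begin{equation}\label{eq:nc1}
F_t+\frac{3\alpha}{16}\sum_{s<t}\|g_s\|^2+\alpha L^2\sum_{s<t}e_s\le\Big(\frac73+3c^2\Big)\Delta+19\alpha L^2\sum_{s<t}\he_s.
\end{equation}

We now bound the last sum. At a regular time $e_{s+1}\in[0,4r^2]$, so its conditional variance is at most $4r^2\E_se_{s+1}$. Apply Proposition \ref{prop:freedman} with $\beta=\rho/(16r^2)$ to the sequence that equals $e_{s+1}-\E_se_{s+1}$ at regular times and zero otherwise. Outside a further event of probability at most $\delta/4$, for the same range of $t$,
\[
\sum_{s<t}e_s\le\sum_{s<t}e_{s+1}\le\Big(1+\frac\rho4\Big)\sum_{s<t}\E_se_{s+1}+\frac{16\Lambda r^2}\rho,
\]
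where we used $e_1=0$. Let $N_s=N+B^2\|g_s\|^2/\rho^2$. By \eqref{eq:consensus}, $\E_se_{s+1}\le(1-\rho/2)e_s+2\rho\alpha^2N_s$. Rearranging gives
\[
\sum_{s<t}e_s\le10\alpha^2\sum_{s<t}N_s+\frac{64\Lambda r^2}{\rho^2}.
\]
Since $\he_s\le2e_s+3\alpha^2N_s$, the choice of $\alpha$ and \eqref{eq:small} yield
\[
\alpha L^2\sum_{s<t}\he_s\lesssim T\alpha^3L^2N+\frac{\alpha^3L^2B^2}{\rho^2}\sum_{s<t}\|g_s\|^2+\frac{\alpha L}{\rho^2}\,\Lambda Lr^2\lesssim c\Delta+c\alpha\sum_{s<t}\|g_s\|^2.
\]
For small $c$, inequality \eqref{eq:nc1} therefore becomes
\[
F_t+\frac\alpha8\sum_{s<t}\big(\|g_s\|^2+L^2e_s\big)\le3\Delta,\qquad t\le\min\{\tau,T+1\}.
\]
If $\tau\le T+1$, this would contradict $F_\tau>4\Delta$. So we may take $t=T+1$. By (A3), $\frac1n\sum_i\|\nabla f(x_i^s)\|^2\le2(\|g_s\|^2+L^2e_s)$, and hence $\err\le48\Delta/(\alpha T)$. Including the event that the truncated run differs from \dsgd, the failure probability is at most $3\delta/8+\delta/4+\delta/4<\delta$.
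\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write a maximizer in the definition of $\nu$ as $X=YY^\top$, where $Y\in\R^{n\times n}$ has rows of norm at most one. Put $\bb=(A/\sqrt8)\,\Pi Y$. Then $\sum_ib_i=0$, $\|b_i\|^2\le A^2/2$ and $\langle\bb,\Gamma\bb\rangle=\nu A^2/8$. Define
\[
\sigma_0^2=\sum_i\sigma_i^2\,\E\pi_i^2+\frac{\nu A^2}8\ge\frac{\seff^2}8,\qquad \alpha_0=\sqrt{\frac\Delta{L\sigma_0^2T}},\qquad \varepsilon=L\alpha_0.
\]
Since $\Delta/(\alpha_0T)=\sigma_0\sqrt{L\Delta/T}$ and $4\sqrt8<12$, it suffices to show that $\err\ge\Delta/(4\alpha_0T)$. We may assume that $T$ is large, by setting $\delta_T=1$ otherwise.

\emph{Case $\alpha\le\alpha_0$.} Let $\mu=1/(2\alpha_0T)\le L$. Take $f_i(x)=\mu x^2/2$ on $\R$, no noise, and $x^1=\sqrt{2\Delta/\mu}$. All users hold the model $(1-\alpha\mu)^{t-1}x^1$, which is at least $x^1/2$ for $t\le T$. Hence $\err\ge\mu\Delta/2=\Delta/(4\alpha_0T)$.

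\emph{Case $\alpha>\alpha_0$.} Let $\mu=\varepsilon/\alpha\le L$. Take $f_i(x)=\frac\mu2\|x\|^2+\langle b_i,x\rangle$ on $\R^n$ and $x^1=0$. Let the noise be additive, equal to $\pm\sigma_i$ times a fixed unit vector, with independent fair signs. Then (A2)--(A5) hold, since $\|\nabla f_i\|^2\le A^2+2\|\nabla f\|^2$. The matrix $\bg^t=\mu\bx^t$ has rows $\nabla f(x_i^t)$ and average $g_t$, and it satisfies
\begin{equation}\label{eq:linear}
\bg^{t+1}=W^t\big((1-\varepsilon)\bg^t-\varepsilon(\bb+\bz^t)\big),\qquad \bg^1=0.
\end{equation}
Its law does not depend on $\alpha$. In the rest of this proof, $\bigO(\cdot)$ may depend on the network and on the fixed constants, but not on $T$. Recall that $\varepsilon$ is of order $T^{-1/2}$.

By \eqref{eq:contract} and Minkowski's inequality,
\[
(\E|\Pi\bg^{t+1}|^2)^{1/2}\le\lambda(\E|\Pi\bg^t|^2)^{1/2}+\bigO(\varepsilon),
\]
so $\E|\Pi\bg^t|^2=\bigO(\varepsilon^2)$. The vectors $g_{t+1}-(1-\varepsilon)g_t$ are martingale differences of norm $\bigO(|\Pi\bg^t|+\varepsilon)$. Hence $\E\|g_t\|^2=\bigO(\varepsilon)$, uniformly in $t$.

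Unroll \eqref{eq:linear} and apply Lemma \ref{lm:window} with $\delta=1/T$. There is a deterministic $r$ with $\varepsilon\le r=\bigO(\varepsilon\log T)$ such that, with probability tending to one, $\diam(\bg^t)\le r$ for all $t\le T+1$.

Let $\phi$ be the function of Lemma \ref{lm:identity} with $\varepsilon$ in place of $\alpha$, and let $Z_t=\|g_t\|^2+\phi(\bg^t)$. Identity \eqref{eq:identity}, followed by averaging over the signs, gives
\[
\E_tZ_{t+1}=(1-\varepsilon)^2\|g_t\|^2+\phi\big((1-\varepsilon)\bg^t\big)+\varepsilon^2\sigma_0^2.
\]
Put $D_t=Z_{t+1}-\E_tZ_{t+1}$ and sum over $t\le T$. Since $Z_1=0$ and $T\varepsilon^2\sigma_0^2=L\Delta$,
\begin{equation}\label{eq:lower}
(2\varepsilon-\varepsilon^2)\sum_{t\le T}\|g_t\|^2=L\Delta-Z_{T+1}+\sum_{t\le T}\big[\phi((1-\varepsilon)\bg^t)-\phi(\bg^t)\big]+\sum_{t\le T}D_t.
\end{equation}
The last three terms tend to zero in probability. Indeed, when all the diameters are at most $r$, we have $|Z_{T+1}|\le\|g_{T+1}\|^2+\bigO(r^2)$, and the first sum on the right is $\bigO(T\varepsilon r^2)=o(1)$. Moreover, $|D_t|=\bigO(r\|g_t\|+r^2)$ on the $\F_t$-measurable event $\{\diam(\bg^t)\le r\}$. The sum of the $D_t$ restricted to these events is a martingale with second moment $\bigO(T(r^2\varepsilon+r^4))=o(1)$.

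Thus, with probability tending to one, the right side of \eqref{eq:lower} is at least $L\Delta/2$. On that event,
\[
\err\ge\frac1T\sum_{t\le T}\|g_t\|^2\ge\frac{L\Delta}{4\varepsilon T}=\frac\Delta{4\alpha_0T}.\qedhere
\]
\end{proof}

\section{Proofs for Strongly Convex Costs}\label{app:sc}

\begin{proof}[Proof of Theorem \ref{thm:pl}]
Consider the truncated run in regime (b), with $M=3C_0\Lambda L$ and
\[
u=C\Big(t_0^2\Delta+\frac{\kappa\Lambda\seff^2T}\mu+\frac{\kappa\Lambda\Lambda_T(\kappa+\eta\sqrt T)K^2G^2}\mu\Big).
\]
By the definition of $r_t$,
\[
\frac{Lr_t^2}{U_t}\lesssim X+Y_t,\qquad X=\frac{\kappa K^2G^2}{\mu u}\le\frac1{C\Lambda\Lambda_T(\kappa+\eta\sqrt T)},\qquad Y_t=\frac{\kappa^2K^2B^2}{(t+t_0)^2}.
\]
Since $K\ge1/\rho$, the lower bound on $t_0$ gives the first two conditions in \eqref{eq:conditions} when $C$ is large. Since $\Lambda\le\Lambda_T$, we also have $\Lambda^2(X+Y_t)\lesssim1/C$, which gives the third.

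At a regular time, $\|g_s\|^2+L^2r_s^2\le3LU_s$. By the choice of $M$, the first part of $V_s$ is then at most $Mv_s$. Using $\he_s\le6r_s^2$ in \eqref{eq:main}, we find that for $t\le\min\{\tau,T+1\}$, the quantity $F_t/U_t-\frac13$ is at most an absolute constant times the sum of the following four terms:
\begin{align*}
\frac{F_1}{U_1}&\lesssim\frac{t_0^2\Delta}u,\\
\sum_{s\le T}\frac{M\alpha_s^2\seff^2}{U_s}&\lesssim\frac{\kappa\Lambda\seff^2T}{\mu u},\\
\sum_{s\le T}\frac{\alpha_sMLr_s^2}{U_s}&\lesssim\kappa\Lambda\sum_{s\le T}\frac{X+Y_s}{s+t_0}\lesssim\kappa\Lambda\Lambda_TX+\frac{\Lambda\kappa^3K^2B^2}{t_0^2},\\
\sum_{s\le T}\frac{\Lambda\eta^2M^2r_s^4}{U_s^2}&\lesssim\eta^2\Lambda^3\sum_{s\le T}(X^2+Y_s^2)\lesssim\eta^2\Lambda^3TX^2+\frac{\eta^2\Lambda^3\kappa^4K^4B^4}{t_0^3}.
\end{align*}
Each term is $\bigO(1/C)$. For the last one we use $t_0^3\ge C^3\Lambda^3\kappa^6B^6\eta^2K^4$. If $C$ is large, it follows that $F_t<U_t$ for all $t\le\min\{\tau,T+1\}$. Hence $\tau>T+1$, and the time $T$ is regular.

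Apply \eqref{eq:smooth} at $\ox^T$ and average over the users. The linear terms cancel, so
\[
\frac1n\sum_{i\in[n]}\big(f(x_i^T)-f^\star\big)\le F_T+\frac L2e_T\le2U_T=\frac{2u}{(T+t_0)^2}.
\]
This is the stated bound. Including the truncation, the failure probability is at most $3\delta/8+\delta/4<\delta$.
\end{proof}

\section{Proofs for the Examples}\label{app:examples}

For $y\in\R^n$, let $\mathcal D(y)=\|y\|^2-\E\|Wy\|^2$. The rows of $W$ and the columns of $\oW$ sum to one, so
\begin{equation}\label{eq:dissipation}
\mathcal D(y)=\E\sum_i\sum_{j<k}w_{ij}w_{ik}(y_j-y_k)^2\ge\E\sum_{i,j}w_{ii}w_{ij}(y_j-y_i)^2.
\end{equation}
Suppose that $W$ has a positive diagonal and the graph of $\oW$ is strongly connected. Then $\mathcal D(y)>0$ for every non-zero $y\perp\one$, which gives $\lambda<1$.

Next, suppose that $\E\,\theta(y)^2\le\beta\,\mathcal D(y)$ for all $y$. Let $y^0=y$ and $y^k=W^ky^{k-1}$. The averages $\oy^k$ form a bounded martingale with limit $\pi^\top y$. Hence, as in \cite{frasca},
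\begin{equation}\label{eq:telescope}
y^\top Sy=\sum_{k\ge0}\E(\oy^{k+1}-\oy^k)^2\le\beta\sum_{k\ge0}\big(\E\|y^k\|^2-\E\|y^{k+1}\|^2\big)\le\beta\|y\|^2.
\end{equation}
That is, $\eta\le n\beta$.

\begin{proof}[Proof of Proposition \ref{prop:examples}]
\emph{Part 1.} We have $\seff^2-\sigma^2/n=\sum_iS_{ii}\sigma_i^2+\nu A^2$, where $0\le S_{ii}\le\eta/n$ and $0\le\nu\le2\eta/\rho$. This gives both inequalities. The difference vanishes if and only if $S=0$, that is, $\pi=\one/n$ almost surely. In that case the relation $\pi^\top=\pi'^\top W^1$ gives $\one^\top W=\one^\top$ almost surely. The converse follows from the definition of $\pi$.

\emph{Part 2.} Independence of the rows, Jensen's inequality and \eqref{eq:dissipation} give
\[
\E\,\theta(y)^2\le\frac1{n^2}\sum_i\E\big((Wy)_i-y_i\big)^2\le\frac1{n^2}\,\E\sum_{i,j}w_{ij}(y_j-y_i)^2\le\frac{\mathcal D(y)}{n^2w_0}.
\]
Now apply \eqref{eq:telescope}.

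\emph{Part 3.} Here $\oW=I-(1-q)(I-P)$ is doubly stochastic with a connected graph, and $w_{ii}\ge1/2$. So (A1) holds. Independence of the losses and \eqref{eq:dissipation} give
\[
\E\,\theta(y)^2=\frac{q(1-q)}{n^2}\sum_{i\ne j}p_{ij}^2(y_j-y_i)^2,\qquad \mathcal D(y)\ge\frac{1-q}2\sum_{i\ne j}p_{ij}(y_j-y_i)^2.
\]
Since $p_{ij}\le1/2$ for $i\ne j$, we may take $\beta=q/n^2$ in \eqref{eq:telescope}. Thus $\eta\le q/n$. The matrix $\oW$ is positive semidefinite with spectral gap $(1-q)\gamma\ge\gamma/2$. Therefore $1+2\|R-\Pi\|\le4/\gamma$, and \eqref{eq:nu} gives $\nu\le4q/(n\gamma)$.

For the lower bound, let $b$ be a unit eigenvector of $P$ with eigenvalue $1-\gamma$. Then $Rb=b/((1-q)\gamma)$ and $\sum_{i\ne j}p_{ij}(b_j-b_i)^2=2\gamma$. By \eqref{eq:gamma-lower},
\[
b^\top\Gamma b\ge\frac{q(1-q)p_{\min}}{n^2}\cdot\frac{2\gamma}{(1-q)^2\gamma^2}\ge\frac{2qp_{\min}}{n^2\gamma}.
\]
Let $E$ be the orthogonal projector onto this eigenspace. It commutes with every permutation that preserves $P$, so transitivity makes its diagonal constant. Hence $X=nE/\tr E$ is feasible in the definition of $\nu$, and $\nu\ge\tr(\Gamma X)\ge2qp_{\min}/(n\gamma)$.
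\end{proof}

\section{Deriving the Transient Time}\label{app:transient}

We keep only the dependence on $n$, $\rho$ and $\eta$, and use $\seff^2\ge\sigma^2/n$.

\textbf{Non-convex costs.} In Theorem \ref{thm:nc}, $N=\bigO(\rho^{-2})$ and $H=\bigO(\rho^{-2})+\tO(\rho^{-1}+\eta\rho^{-2})$. The leading term dominates the second term once $T\gtrsim n^3N^2$, and the third once $T\gtrsim nH^2$. This gives $\bigO(n^3/\rho^4)+\tO(n/\rho^2+n\eta^2/\rho^4)$.

\textbf{Strongly convex costs.} In Theorem \ref{thm:pl}, the smallest allowed offset is $t_0=\tO(\rho^{-1}+\eta^2\rho^{-2})$. For $T\ge t_0$, the higher-order terms are
\[
\tO\Big(\frac{\rho^{-2}+\eta^4\rho^{-4}}{T^2}+\frac{\eta}{\rho^2T^{3/2}}\Big).
\]
They fall below $1/(nT)$ after $\tO(n/\rho^2+n^2\eta^2/\rho^4)$ iterations.

\end{document}
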